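# On the existence of the penalized Gaussian likelihood precision matrix estimator with general entrywise penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every sample covariance matrix, we give a necessary and sufficient condition on the growth rates of entrywise penalties for these rates to guarantee that the penalized Gaussian likelihood precision matrix estimator exists. The penalties may be nonconvex, bounded, and different for each entry. It follows that the condition of Rothman and Forzani for weighted bridge penalties is valid exactly for the penalties that grow faster than a logarithm. For logarithmic growth we obtain sharp thresholds, one of which lowers the best known constant from $p-1$ to $1$.

**AMS 2000 subject classifications:** Primary 62H12; secondary 15A83.

**Keywords and phrases:** High-dimensional data, matrix completion, nonconvex penalty, precision matrix.

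## 1. Introduction

Write $\mathbb S_0^p$ and $\mathbb S_+^p$ for the positive semidefinite and positive definite $p\times p$ matrices, and $A\succeq B$ when $A-B\in\mathbb S_0^p$. The transpose, trace, determinant and nullity of $A$ are $A'$, $\operatorname{tr}(A)$, $|A|$ and $\operatorname{null}(A)$. For symmetric $A$, the $j$th largest eigenvalue is $\varphi_j(A)$, the principal submatrix on $T$ is $A_T$, and the entries are indexed by $\mathcal P=\{(i,j):i\le j\}$. We use the conventions $0\cdot\infty=0$, $\inf\emptyset=\infty$ and $\deg 0=0$.

A singular sample covariance matrix $S\in\mathbb S_0^p$ makes the Gaussian likelihood unbounded, and a penalty may or may not repair this. We consider the optimization

$$\min_{\Omega\in\mathbb S_+^p}f(\Omega),\qquad f(\Omega)=\operatorname{tr}(\Omega S)-\log|\Omega|+\sum_{e\in\mathcal P}g_e(|\omega_e|).\tag{1}$$

Each $g_e:[0,\infty)\to[0,\infty)$ is lower semicontinuous and has a *slope*

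$$c_e=\lim_{x\to\infty}g_e(x)/\log x\in[0,\infty].$$

Bridge penalties have infinite slope, and the log-sum penalty has finite positive slope. The SCAD, MCP and $\ell_0$ penalties have slope zero, as do unpenalized entries. An important case is the weighted penalty

$$\lambda\sum_{i,j}m_{ij}\,\psi(|\omega_{ij}|),\tag{2}$$

where $\lambda>0$ and $M=[m_{ij}]$ is symmetric with non-negative entries.

Existence results for lasso penalties are due to Banerjee, El Ghaoui and d'Aspremont (2008), Ravikumar et al. (2011) and Lauritzen and Zwiernik (2022), among others. Rothman and Forzani (2014) treated (2) with $\psi(x)=x^q/q$. For $q\in(1,2]$, they proved that a solution exists if and only if

$$\mathcal A(M)=\{\Sigma\in\mathbb S_+^p:\sigma_{ij}=s_{ij}\text{ whenever }m_{ij}=0\}$$

is non-empty. For $q=1$, their condition is that some $\Sigma\in\mathbb S_+^p$ satisfies $|\sigma_{ij}-s_{ij}|\le\lambda m_{ij}$ for all $i,j$.

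The strongest results that we know for nonconvex penalties are those of Carter (2025). Let the diagonal slopes equal $a$ and the off-diagonal slopes equal $b$, and let $S$ have positive diagonal and nullity $m\ge1$. Carter proved that a solution exists if $b>p-1$, or if $a+b>m$. Building on Carter and Molinari (2025), he also proved existence with probability one for Gaussian data if $a>m/p$. His non-existence result applies when $pa+p(p-1)b/2<1$. He extends these bounds to unequal penalties, but a wide gap separates them.

We find the exact boundary between existence and non-existence for every $S$ and all slopes. We bound it by the ranks of matrix completions, and we compute its worst case over the matrices of given rank, with and without a general position assumption.

## 2. Properties of the optimization

### 2.1. Solution existence

Call a non-constant symmetric matrix $\Omega(t)$ of real polynomials a *path* if $\operatorname{tr}\{\Omega(t)S\}$ is constant and $\Omega(t)\succeq I$ for all large $t$. The determinant of a path has positive degree. Define

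$$\kappa(S,c)=\inf_{\text{paths}}\ \frac{\sum_{e\in\mathcal P}c_e\deg\omega_e(t)}{\deg|\Omega(t)|}.\tag{3}$$

**Theorem 1.** *Let $S\in\mathbb S_0^p$. There is a finite set of paths, depending only on $S$, to which the infimum in (3) can be restricted for every $c\in[0,\infty]^{\mathcal P}$. Problem (1) has a solution for every penalty with slopes $c$ if and only if $\kappa(S,c)>1$. More precisely:*

*(i) if $\kappa(S,c)>1$, a solution exists;*

*(ii) if $\kappa(S,c)<1$, then $f$ is unbounded below;*

*(iii) if $\kappa(S,c)=1$, each of these outcomes occurs for some penalty with slopes $c$.*

All proofs are in Appendix A. Part (i) holds with the same proof if the slopes are defined as lower limits. By the first assertion, the finite slopes with $\kappa(S,c)\ge1$ form a rational polyhedron.

The next theorem bounds $\kappa$ without reference to paths. For $E\subset\mathcal P$, put $c(E)=\sum_{e\in E}c_e$. A *completion* for $E$ is a matrix in $\mathbb S_0^p$ that agrees with $S$ on $E$. Define

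$$\begin{aligned}\delta(E)&=\min\{\operatorname{null}(\Sigma):\Sigma\text{ is a completion for }E\},\\ \rho(E)&=\max\{\operatorname{rank}(D):D\in\mathbb S_0^p,\ DS=0,\ d_e=0\text{ for }e\notin E\}.\end{aligned}$$

It is standard that $\rho(E)\le\delta(E)$ and that the two vanish together; we recall the argument in the appendix.

**Theorem 2.** *For every $S\in\mathbb S_0^p$ and $c\in[0,\infty]^{\mathcal P}$,*

$$\min_{E:\,\delta(E)>0}\frac{c(E)}{\delta(E)}\ \le\ \kappa(S,c)\ \le\ \min_{E:\,\delta(E)>0}\frac{c(E)}{\rho(E)}.\tag{4}$$

Thus a solution exists if every $E$ has a completion that is positive definite or has nullity less than $c(E)$. The two bounds agree when all slopes are $0$ or $\infty$. This determines the exact scope of the Rothman–Forzani condition.

**Corollary 1.** *Let $\psi:[0,\infty)\to[0,\infty)$ be lower semicontinuous. The following are equivalent:*

*(i) for all $p$, $S$, $M$ and $\lambda>0$, problem (1) with penalty (2) has a solution if and only if $\mathcal A(M)\ne\emptyset$;*

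*(ii) $\psi(x)/\log x\to\infty$ as $x\to\infty$.*

In particular, one condition serves for every bridge parameter $q>0$. For $q=1$ it is equivalent to the condition of Rothman and Forzani, because any $\Sigma\in\mathcal A(M)$ can be replaced by $(1-\epsilon)S+\epsilon\Sigma$.

The bounds also agree when the off-diagonal penalties are bounded.

**Corollary 2.** *If $c_{ij}=0$ for all $i<j$, then $\kappa(S,c)$ is the minimum of $\sum_{i\in T}c_{ii}/\operatorname{null}(S_T)$ over the sets $T$ for which $S_T$ is singular.*

### 2.2. The effect of rank and unpenalized entries

Let $r,m\ge1$ and $r+m\le p$. Let $\mathcal S(r,m)$ consist of the matrices in $\mathbb S_0^p$ of nullity $m$ whose $r\times r$ principal submatrices are all nonsingular. For $r=1$, this only asks that the diagonal be positive. The sample covariance matrix of $n$ independent observations from a nonsingular normal distribution, with $2\le n\le p$, lies in $\mathcal S(n-1,p-n+1)$ almost surely. Put

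$$\kappa_{r,m}(c)=\inf_{S\in\mathcal S(r,m)}\kappa(S,c).$$

For a graph $G$ on a non-empty subset of $\{1,\dots,p\}$, let $v(G)$ be its number of vertices. Let $c(G)$ be the sum of $c_{ii}$ over its vertices and $c_{ij}$ over its edges. An $r$-connected graph is understood to have more than $r$ vertices.

**Theorem 3.** *(i) For all slopes,*

$$\min_G\frac{c(G)}{\min\{m,v(G)-r\}}\ \le\ \kappa_{r,m}(c)\ \le\ \min_{G'}\frac{c(G')}{v(G')-r},$$

*where $G$ ranges over connected graphs of minimum degree at least $r$, and $G'$ over $r$-connected graphs with at most $r+m$ vertices.*

*(ii) For all slopes, $\kappa_{1,m}(c)$ is the minimum of $c(G)/\{v(G)-1\}$ over trees $G$ with $2\le v(G)\le m+1$.*

*(iii) Let $r\ge2$ and $k\ge0$ be integers and $a,b\in[0,\infty)$. Suppose that $c_{ii}=a$ and $c_{ij}=b\,1(j-i>k)$ for $i<j$. Then, with $d=\max(r-k,0)$,*

$$\kappa_{r,m}(c)=\min_{r<v\le r+m}\frac{av+bN(v)}{v-r},\qquad N(v)=\begin{cases}\lceil rv/2\rceil-kv+k(k+1)/2,&2k\le r,\\ d(d+1)/2,&2k>r.\end{cases}$$

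*In (ii) and (iii), some $S\in\mathcal S(r,m)$ attains $\kappa_{r,m}(c)$.*

For common slopes $a$ and $b$, part (ii) shows that existence is guaranteed for all $S$ with positive diagonal and nullity $m$ exactly when

$$b+a(m+1)/m>1.$$

This replaces Carter's condition $a+b>m$. In particular, $b>1$ suffices in every dimension, in place of $b>p-1$. When $a=0$, the constant $1$ cannot be lowered.

Now let $S\in\mathcal S(r,p-r)$ with $r\ge2$, as for Gaussian data. Part (iii) with $k=0$ gives existence when

$$a+br/2>(p-r)/p,$$

and this is sharp over the class when $r$ is even. For an unpenalized diagonal, it divides Carter's bound $p-r$ by $rp/2$.

Part (iii) also covers the banded weights in Example 1 of Rothman and Forzani (2014). Take $a=0$. If $2k<r$, then $b>2/(r-2k)$ suffices for every $p$. If $r/2\le k<r$, the sharp requirement is $b>2(p-r)/\{(r-k)(r-k+1)\}$, which grows linearly in $p$.

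The condition $\mathcal A(M)\neq\emptyset$ is a convex feasibility problem. With finite slopes, existence is combinatorially hard to decide.

**Corollary 3.** *Let $\psi(x)=\log(1+x)$ and $\lambda=1$, and let $S$ be the matrix of ones. Given a rational weight matrix $M$, it is NP-hard to decide whether (1) with penalty (2) has no solution.*

### 2.3. The need for nonlinear paths

The upper bound in (4) uses only the paths $I+tD$. In general, neither bound equals $\kappa$.

**Example 1.** Let $S$ be the Gram matrix of $(1,1),(1,1),(1,0),(0,1)$. Let $c_{12}=b\in(0,\infty)$ and $c_{13}=c_{24}=\infty$, and let the other slopes be zero. The bounds in (4) are $b/2$ and $b$, while $\kappa(S,c)=2b/3$.

Nonlinear paths are needed even for data from a continuous distribution.

**Example 2.** Take eleven variables $z,x_1,x_2,y_1,y_2,z^*,x_1^*,x_2^*,y_1^*,y_2^*,w$. Let the graph $G$ consist of

- the four triangles $zx_iy_i$ and $z^*x_i^*y_i^*$;
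- all edges $x_ix_j^*$ and $y_iy_j^*$ except $x_1x_1^*$;
- the edges $wx_1$ and $wx_1^*$.

Give slope $b\in(1,9/8)$ to the four edges $x_iy_i$ and $x_i^*y_i^*$, infinite slope to the non-edges, and slope zero to all other entries. Compute $S$ from three independent observations from a nonsingular normal distribution. With positive probability, $f$ tends to $+\infty$ along every half-line in $\mathbb S_+^{11}$ and yet is unbounded below.

The strict inequality $\rho(E)<\delta(E)$ is a failure of strict complementarity. Drusvyatskiy, Pataki and Wolkowicz (2015) and Tanigawa (2017) studied it in matrix completion, and Example 1 uses a degenerate cycle of the kind found in their work.

## 3. Discussion

The slopes decide existence except when $\kappa=1$, where Theorem 1(iii) shows that they cannot. For the log-sum penalty, Lemma 2 below shows that $f$ is still bounded below at $\kappa=1$. We have not determined when its infimum is attained there. The thresholds in Theorem 3 are sharp over $\mathcal S(r,m)$, and a particular $S$ may need less penalization. We make no claim about uniqueness, since (1) need not be convex.

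## Appendix A: Proofs

We use four standard facts (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

- A set defined by a first-order formula in real polynomial inequalities is semialgebraic.
- The graph of a semialgebraic function lies in the zero set of a non-zero polynomial.
- A semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic function of one variable has a convergent Puiseux expansion at infinity.

Lemma 1 is a version, with bounded error, of the polyhedrality of logarithmic limit sets (Alessandrini, 2013). We include a direct proof. Testing growth along curves, as in Lemma 2, is a classical device from the study of Łojasiewicz exponents.

**Lemma 1.** *Let $F:[1,\infty)^N\to(0,\infty)$ be semialgebraic, and suppose that $H(\alpha)=\log F(\exp\alpha_1,\dots,\exp\alpha_N)$ is Lipschitz. Then $[0,\infty)^N$ is a union of finitely many cones, each generated by finitely many integer vectors, on each of which $H$ is a linear function plus a bounded function.*

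*Proof of Lemma 1.* Let the non-zero polynomial $\sum a_{\beta,k}x^\beta y^k$ vanish on the graph of $F$. At each point of the graph its terms sum to zero. The two largest in absolute value are therefore within a factor equal to the number of terms. Taking logarithms, we obtain a constant $C>0$ such that, for every $\alpha$, two distinct exponents $(\beta,k)$ and $(\tilde\beta,\tilde k)$ of the polynomial satisfy

$$|\langle\beta-\tilde\beta,\alpha\rangle+(k-\tilde k)H(\alpha)|\le C.\tag{5}$$

Let $\Gamma$ be the finite set of vectors $(\tilde\beta-\beta)/(k-\tilde k)$ with $k\ne\tilde k$. Let $\mathcal B$ consist of the coordinate vectors, the non-zero differences $\beta-\tilde\beta$, and the non-zero differences of elements of $\Gamma$. The hyperplanes orthogonal to the elements of $\mathcal B$ cut the orthant into finitely many closed, full-dimensional, rational polyhedral cones.

Fix such a cone $K$, and choose $\alpha_0$ in its interior with $|\langle\xi,\alpha_0\rangle|>2C$ for all $\xi\in\mathcal B$. No $\langle\xi,\cdot\rangle$ changes sign on $K$, so these inequalities hold throughout $\alpha_0+K$. On that set, (5) forces $k\ne\tilde k$, and so $|H(\alpha)-\langle\gamma,\alpha\rangle|\le C$ for some $\gamma\in\Gamma$. This $\gamma$ is unique, because $\mathcal B$ contains the differences of distinct elements of $\Gamma$.

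The subsets belonging to the different $\gamma$ are closed and disjoint, and $\alpha_0+K$ is connected. Hence one $\gamma$ serves throughout. Finally, $H(\alpha)-H(\alpha_0+\alpha)$ is bounded on $K$ because $H$ is Lipschitz. □

**Lemma 2.** *The first assertion of Theorem 1 holds. If $c$ is finite and $\kappa(S,c)\ge1$, there is a constant $C$ such that, for all $\Omega\in\mathbb S_+^p$,*

$$\log|\Omega|\le C+p\log\{1+\operatorname{tr}(\Omega S)\}+\sum_e c_e\log(1+|\omega_e|).\tag{6}$$

*Proof of Lemma 2.* For $x\in[1,\infty)^{\mathcal P}$, define

$$F(x)=\max\{|\Omega|:\Omega\in\mathbb S_0^p,\ \operatorname{tr}(\Omega S)\le1,\ |\omega_e|\le x_e\text{ for all }e\}.$$

This function is positive, semialgebraic and nondecreasing in each coordinate. Dividing a feasible matrix by $s\ge1$ shows that $F(sx)\le s^pF(x)$. Thus $H$ is $p$-Lipschitz in the maximum norm, and Lemma 1 applies. The function $h(\alpha)=\lim_{s\to\infty}H(s\alpha)/s$ is therefore non-negative, continuous and linear on each cone, and $H-h$ is bounded.

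For $\Omega\in\mathbb S_+^p$, the matrix $\Omega/\{1+\operatorname{tr}(\Omega S)\}$ is feasible at $x_e=1+|\omega_e|$. Hence

$$\log|\Omega|\le C+p\log\{1+\operatorname{tr}(\Omega S)\}+h(\alpha),\qquad\alpha_e=\log(1+|\omega_e|).\tag{7}$$

Applying this to a path, dividing by $\log t$ and letting $t\to\infty$ gives

$$\deg|\Omega(t)|\le h\{(\deg\omega_e)_{e\in\mathcal P}\}.\tag{8}$$

If $h=0$, there are no paths and (7) proves the lemma. Suppose that $h\neq0$.

For each of the finitely many integer generators $\beta$ with $h(\beta)>0$, select semialgebraically a maximizer $W(t)$ at $x_e=t^{\beta_e}$. By Puiseux expansion, $W(t^\ell)=Q(t)+o(1)$ for some integer $\ell\ge1$ and some symmetric polynomial matrix $Q$. Put $\Omega_\beta=Q+2I$, so that $\Omega_\beta(t)\succeq W(t^\ell)+I$ for large $t$.

The polynomial $\operatorname{tr}\{\Omega_\beta(t)S\}$ is bounded as $t\to\infty$, so it is constant. Entry $e$ of $\Omega_\beta$ has degree at most $\ell\beta_e$, and $\deg|\Omega_\beta|\ge\ell h(\beta)>0$. Thus $\Omega_\beta$ is a path whose ratio in (3) is at most $\langle c,\beta\rangle/h(\beta)$.

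Let $\kappa_0(c)$ be the least ratio among these paths. For finite $c$, the inequality $\langle c,\alpha\rangle\ge\kappa_0(c)h(\alpha)$ holds at every generator. By linearity on each cone, it holds on the whole orthant. With (8) this gives $\kappa(S,c)=\kappa_0(c)$, and with (7) it gives (6).

For general $c$, write $c\wedge L$ for the entrywise minimum with $L$. As $L\to\infty$,

$$\kappa_0(c)\ge\kappa(S,c)\ge\kappa(S,c\wedge L)=\kappa_0(c\wedge L)\to\kappa_0(c).\qquad\square$$

*Proof of Theorem 1.* Let $Z=\{e:c_e=0\}$. We first show that a solution exists whenever some finite $\tilde c$ with $0\le\tilde c\le c$ satisfies

$$\kappa(S,\tilde c)\ge1,\qquad g_e(x)-\tilde c_e\log(1+x)\to\infty\quad\text{for all }e\notin Z.\tag{9}$$

With $\tau=\operatorname{tr}(\Omega S)\ge0$, inequality (6) gives

$$f(\Omega)\ge\{\tau-p\log(1+\tau)\}+\sum_e\{g_e(|\omega_e|)-\tilde c_e\log(1+|\omega_e|)\}-C.$$

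Each term in braces is bounded below. Hence $\tau$ and the entries outside $Z$ are bounded on $\mathcal R=\{\Omega:f(\Omega)\le f(I)\}$.

If $\mathcal R$ were unbounded, a limit point of $\Omega/\|\Omega\|$ along a sequence with $\|\Omega\|\to\infty$ would be a non-zero $D\in\mathbb S_0^p$ that vanishes outside $Z$ and has $\operatorname{tr}(DS)=0$. The path $I+tD$ would have ratio zero, contradicting (9). So $\mathcal R$ is bounded. Since $f(\Omega)\ge-\log|\Omega|$, the determinant is bounded away from zero on $\mathcal R$. Thus $\mathcal R$ lies in a compact subset of $\mathbb S_+^p$, and the lower semicontinuous function $f$ attains its minimum.

(i) By Lemma 2, $\tilde c=(1-\eta)(c\wedge L)$ satisfies (9) for large $L$ and small $\eta>0$.

(ii) Along a path with ratio less than one,

$$f\{\Omega(t)\}=\Big\{\sum_e c_e\deg\omega_e-\deg|\Omega|+o(1)\Big\}\log t\to-\infty.$$

(iii) Take $g_e(x)=x$ when $c_e=\infty$, and otherwise

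$$g_e(x)=c_e\big[\log(1+x)\pm\log\{1+\log(1+x)\}\big].$$

Each of the finitely many ratios from Lemma 2, evaluated at $c\wedge L$, is eventually constant or tends to infinity. So $\kappa(S,c\wedge L)=1$ for large $L$. With the plus sign, (9) then holds for $\tilde c=c\wedge L$. With the minus sign, a path with ratio one gives $f\{\Omega(t)\}=-\gamma\log\log t+O(1)$ for some $\gamma>0$. □

*Proof of Theorem 2.* If $\Sigma$ is a completion for $E$ and $D$ is as in the definition of $\rho(E)$, then $\operatorname{tr}(D\Sigma)=\operatorname{tr}(DS)=0$. So the range of $D$ lies in the null space of $\Sigma$, and $\rho(E)\le\delta(E)$.

If $\delta(E)>0$, separate $\mathbb S_+^p$ from the affine space of symmetric matrices that agree with $S$ on $E$. This gives a non-zero $D\in\mathbb S_0^p$ that vanishes outside $E$ and has $\operatorname{tr}(DS)\le0$. Hence $DS=0$ and $\rho(E)>0$. The paths $I+tD$ give the upper bound in (4).

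For the lower bound, take any path and put $E_k=\{e:\deg\omega_e>k\}$ for $k=0,1,\dots$. Let $\Sigma_k$ be a completion for $E_k$ of nullity $\delta(E_k)$. Then

$$\operatorname{tr}\{\Omega(t)\Sigma_k\}=\operatorname{tr}\{\Omega(t)S\}+\operatorname{tr}\{\Omega(t)(\Sigma_k-S)\}=O(t^k).$$

Therefore $x'\Omega(t)x=O(t^k)$, uniformly over unit vectors $x$ in the range of $\Sigma_k$. By the Courant–Fischer theorem, $\varphi_j\{\Omega(t)\}=O(t^k)$ whenever $j>\delta(E_k)$.

The sequence $\delta(E_k)$ is nonincreasing and eventually zero. So the least $k$ with $j>\delta(E_k)$ equals $\#\{k:\delta(E_k)\ge j\}$. Summing over $j$ gives

$$\deg|\Omega(t)|\le\sum_k\delta(E_k).$$

Since $\sum_e c_e\deg\omega_e=\sum_kc(E_k)$, the lower bound follows. □

*Proof of Corollary 1.* Under (ii), the slopes are zero on $\mathcal U=\{e:m_e=0\}$ and infinite elsewhere. If $\mathcal A(M)\ne\emptyset$, then $\delta(E)=0$ for all $E\subset\mathcal U$, and (4) gives $\kappa=\infty$. Otherwise $E=\mathcal U$ gives $\kappa=0$. Theorem 1 yields (i).

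Suppose that (ii) fails, so that $\liminf\psi(x)/\log x<\infty$. Let $p=2$, let $S$ be the matrix of ones, and let $m_{ij}=1(i\ne j)$. Then $I\in\mathcal A(M)$. With $u=(1,-1)'$,

$$f(I+xuu')=2-\log(1+2x)+2\lambda\psi(x),$$

which is unbounded below for small $\lambda$. □

*Proof of Corollary 2.* Given $E$, let $T=\{i:(i,i)\in E\}$. Adding one to the diagonal entries of $S$ outside $T$ gives a completion of nullity $\operatorname{null}(S_T)$. Hence $\delta(E)\le\operatorname{null}(S_T)$. If $E$ consists of all pairs within $T$, then $\rho(E)=\operatorname{null}(S_T)$. Both bounds in (4) therefore equal the stated minimum. □

Ben-David (2015) bounded the sample size needed for the maximum likelihood estimator in a graphical model by degeneracy and connectivity; see also Gross and Sullivant (2018). We adapt those two ideas to keep track of nullity. Orthogonal representations were used in the same way by Alfakih (2017).

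**Lemma 3.** *Let $S\in\mathcal S(r,m)$, and view $E\subset\mathcal P$ as a graph with loops on $\{1,\dots,p\}$. Delete the vertices without loops, and then repeatedly delete any vertex adjacent to fewer than $r$ others. If $G_1,\dots,G_s$ are the components that remain, then*

$$\delta(E)\le\sum_{l=1}^s\min\{m,v(G_l)-r\}.$$

*Proof of Lemma 3.* The principal submatrix of $S$ on $G_l$ has nullity at most $m$ and rank at least $r$. The block diagonal matrix formed from these submatrices is thus a completion on the remaining vertices, with nullity at most the stated sum.

Restore the deleted vertices in reverse order. It suffices to pass from a completion $\Sigma$ on the current set $T$ to one on $T\cup\{i\}$ without raising the nullity. First replace $\Sigma$ by $(1-\epsilon)S_T+\epsilon\Sigma$, with $0<\epsilon<1$. This is a completion whose range contains the ranges of both matrices.

If $i$ has no loop, border $\Sigma$ with the vector $(s_{ji})_{j\in T}$, which lies in its range, and with a large diagonal entry. The result is positive semidefinite and the rank increases by one.

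Otherwise, the set $J$ of neighbors of $i$ in $T$ has fewer than $r$ elements, so $S_{J\cup\{i\}}$ is positive definite. Put $u=(s_{ji})_{j\in J}$. For small $\epsilon$, the matrix $\Sigma_J$ is positive definite and $\tau=s_{ii}-u'\Sigma_J^{-1}u>0$. Let $X\sim N(0,\Sigma)$, and adjoin the variable $X_i=u'\Sigma_J^{-1}X_J+\sqrt\tau\,\xi$, where $\xi$ is an independent standard normal. The new covariance matrix is a completion, and again the rank increases by one. □

*Proof of Theorem 3.* (i) The components in Lemma 3 have minimum degree at least $r$, and $c(E)\ge\sum_lc(G_l)$. The lower bound follows from (4).

For the upper bound, let $G'$ be $r$-connected with $v\le r+m$ vertices. By the theorem of Lovász, Saks and Schrijver (1989, 2000), there is a $v\times(v-r)$ matrix $Y$ in which any $v-r$ rows are independent and the rows of distinct non-adjacent vertices are orthogonal. Pad $Y$ with zero rows to have $p$ rows. Every non-zero vector in its range $\mathcal L$ has more than $r$ non-zero coordinates.

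This property is preserved if we adjoin to $\mathcal L$ a vector outside all the subspaces $\mathcal L+\mathbb R^J$, where $J$ has $r$ elements. These subspaces are proper while $\dim\mathcal L<m$, so we may enlarge $\mathcal L$ to dimension $m$. The orthogonal projection $S$ onto $\mathcal L^\perp$ then lies in $\mathcal S(r,m)$. The path $I+tYY'$ has ratio at most $c(G')/(v-r)$.

(ii) A connected graph with $v\ge2$ vertices contains a tree with $\min(m,v-1)+1$ vertices, and this tree is 1-connected. Hence the bounds in (i) coincide with the stated minimum.

(iii) Call an edge *long* if its endpoints differ by more than $k$. We show that a graph on $v$ vertices with minimum degree at least $r$ has at least $N(v)$ long edges. We also construct an $r$-connected graph on $\{1,\dots,v\}$ with exactly $N(v)$ long edges. Since $N$ is nondecreasing, (i) then gives the result.

Suppose that $2k\le r$. The graph has at least $\lceil rv/2\rceil$ edges, and at most $kv-k(k+1)/2$ of them are not long. For equality, use the graph of Harary (1962). For $2\le r<v$, it is $r$-connected, has $\lceil rv/2\rceil$ edges, and contains all pairs at cyclic distance at most $\lfloor r/2\rfloor$.

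Suppose that $2k>r$. For $1\le i\le d$, the $i$th smallest and the $i$th largest vertex each meet at most $k+i-1$ edges that are not long. Each therefore meets at least $d-i+1$ long edges. These $2d$ vertices are distinct, so there are at least $d(d+1)/2$ long edges.

For equality, join $i<j$ when $j-i\le k$ or $v+i-j\le d$. This gives exactly $d(d+1)/2$ long edges. Delete fewer than $r$ vertices, and arrange the survivors cyclically. Two consecutive survivors are adjacent unless the gap between them contains at least $k$ deleted vertices, or at least $d$ for the gap that passes from $v$ to $1$. Two such gaps would need at least $k+d\ge r$ deletions. So the survivors are connected.

In (ii) and (iii), the matrix $S$ constructed in (i) from a minimizing graph attains the infimum. □

*Proof of Corollary 3.* The Laplacian $D$ of a tree $G$ satisfies $DS=0$ and has rank $v(G)-1$. With Theorem 3(ii), this shows that $\kappa(S,c)$ is the minimum of $c(G)/\{v(G)-1\}$ over all trees with at least two vertices. Here $c_{ii}=m_{ii}$ and $c_{ij}=2m_{ij}$ for $i<j$.

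We reduce from set cover (Karp, 1972), with $u\ge2$ elements and budget $\ell$. Use one variable for each element and each set. Give slope zero to each pair of sets, and to each pair formed by a set and one of its elements. Give slope $p$ to the other pairs. With $x=1/(u-1/2)$, let the diagonal slope be $1-x$ for an element and $1+x/(2\ell+1)$ for a set.

A tree with an edge of slope $p$ has ratio above one. Any other tree, with $u_0$ elements and $\ell_0$ sets, satisfies

$$c(G)-\{v(G)-1\}=x\Big(u-u_0-\frac12+\frac{\ell_0}{2\ell+1}\Big).$$

This is negative if $u_0=u$ and $\ell_0\le\ell$, and positive otherwise. A tree of the first kind exists exactly when at most $\ell$ sets cover the elements. So $\kappa<1$ if there is such a cover, and $\kappa>1$ if there is not. □

*Proof for Example 1.* Let $u=(1,0,-1,-1)'$ and $w(t)=(t,-t,1,0)'$. Then $I+tuu'+w(t)w(t)'$ is a path with $\omega_{13}=\omega_{24}=0$, $\deg\omega_{12}=2$ and $\deg|\Omega|=3$. Hence $\kappa\le2b/3$.

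Conversely, let $\Sigma_\theta$ be the Gram matrix of

$$(\cos\theta,1,\sin\theta,0),\quad(1,\cos\theta,\sin\theta\cos\theta,\sin^2\theta),\quad(1,0,0,0),\quad(0,1,0,0).$$

It agrees with $S$ at all entries of slope zero. Its $(1,2)$ entry is $s_{12}+O(\theta^4)$, and its determinant is $\sin^6\theta$. A path with finite ratio has $\omega_{13}$ and $\omega_{24}$ constant. With $d=\deg\omega_{12}$ and $\theta=t^{-d/4}$, the arithmetic–geometric mean inequality gives

$$|\Omega(t)|\,|\Sigma_\theta|\le[\operatorname{tr}\{\Omega(t)\Sigma_\theta\}/4]^4=O(1).$$

Thus $\deg|\Omega|\le3d/2$, and $\kappa=2b/3$.

The matrices $\Sigma_\theta$ show that a set $E$ with $c(E)<\infty$ and $\delta(E)>0$ contains $(1,2)$. So $c(E)=b$ and $1\le\rho(E)\le\delta(E)\le2$. Each bound in (4) is therefore $b/2$ or $b$, and the value of $\kappa$ decides which. □

*Proof for Example 2.* Consider the planar configuration

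$$x_i=y_i^*=(1,0),\qquad y_i=x_i^*=(0,1),\qquad z=z^*=w=(1,1).$$

The matrix $S$ is the Gram matrix of a planar configuration that has a positive density. It therefore suffices to treat configurations close to this one. For these, $S$ has null vectors $u_1,u_2,u_1^*,u_2^*$ supported on the four triangles, and a null vector $u_0$ supported on $\{w,x_1,x_1^*\}$. The five vectors are independent, and each has three non-zero coordinates. Scale the first four to equal one at $z$ or $z^*$.

We first construct a path. Write $v=u_1-u_2=A+B$, with $A$ supported on $\{x_1,x_2\}$ and $B$ on $\{y_1,y_2\}$. Define $v^*=A^*+B^*$ likewise, and put

$$R=A(A^*)'-B(B^*)'=v(A^*)'-B(v^*)'.$$

Then $\operatorname{tr}(RS)=0$. Choose $\theta$ so that $u_0u_0'+\theta(R+R')$ vanishes at $x_1x_1^*$; it then vanishes at every non-edge. With $U=\sum_{i=1}^2\{u_iu_i'+u_i^*(u_i^*)'\}$, let

$$\Omega(t)=CI+Ct^2U+t\{u_0u_0'+\theta(R+R')\}.$$

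We have $vv'+v^*(v^*)'\preceq2U$, and $\pm t(\xi\zeta'+\zeta\xi')\preceq t^2\xi\xi'+\zeta\zeta'$ for all vectors $\xi,\zeta$. So for large $C$ and all $t>0$, $\Omega(t)\succeq I+t^2U+tu_0u_0'$. Thus $\Omega(t)$ is a path with $\deg|\Omega|\ge9$, and $\kappa\le8b/9<1$.

We next construct a completion $\Sigma$ for the diagonal and the edges of $G$ whose null space is spanned by the five vectors. Give $(z,x_1,x_2)$ the covariances from $S$, except that $x_1$ and $x_2$ are conditionally uncorrelated given $z$. Do the same for $(z^*,x_1^*,x_2^*)$. Both blocks are positive definite and depend continuously on the configuration. Define the other five variables by the five linear relations.

Matching $S$ at all eight pairs $x_ix_j^*$ and $y_iy_j^*$ imposes linear equations on the $3\times3$ cross-covariance. They are consistent, because $S$ supplies a solution. In each three-dimensional block, the planes spanned by the $x$'s and by the $y$'s meet in a line. So the system has constant rank $4+4-1=7$, and its minimum norm solution is continuous in the configuration. The right side vanishes at the displayed configuration, so this solution is small nearby. The $6\times6$ covariance matrix is then positive definite, which gives $\Sigma$.

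Now let $D\in\mathbb S_0^{11}$ satisfy $DS=0$ and vanish at the non-edges. Its range lies in the null space of $\Sigma$. So $D=VQV'$, where the columns of $V$ are the five null vectors. The zeros at $wy_i$, $wy_i^*$, $y_1y_2$, $y_1^*y_2^*$ and then $x_iy_j^*$ force $Q$ to be diagonal. The zero at $x_1x_1^*$ removes $u_0$. Hence the rank of $D$ equals the number of edges of slope $b$ at which $D$ is non-zero.

Finally, consider a half-line $\Omega_0+tD$ in $\mathbb S_+^{11}$, so that $0\ne D\in\mathbb S_0^{11}$. If $\operatorname{tr}(DS)>0$, or if $D$ is non-zero at a non-edge, then $f/\log t\to\infty$. Otherwise $f=\{(b-1)\operatorname{rank}(D)+o(1)\}\log t\to\infty$. □

## References

Alessandrini, D. (2013). Logarithmic limit sets of real semi-algebraic sets. *Advances in Geometry* **13** 155–190.

Alfakih, A. Y. (2017). Graph connectivity and universal rigidity of bar frameworks. *Discrete Applied Mathematics* **217** 707–710.

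Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research* **9** 485–516.

Ben-David, E. (2015). Sharp lower and upper bounds for the Gaussian rank of a graph. *Journal of Multivariate Analysis* **139** 207–218.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Carter, J. S. (2025). Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005.

Carter, J. S. and Molinari, C. (2025). Existence and optimisation of the partial correlation graphical lasso. arXiv:2510.25712.

Drusvyatskiy, D., Pataki, G. and Wolkowicz, H. (2015). Coordinate shadows of semidefinite and Euclidean distance matrices. *SIAM Journal on Optimization* **25** 1160–1178.

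Gross, E. and Sullivant, S. (2018). The maximum likelihood threshold of a graph. *Bernoulli* **24** 386–407.

Harary, F. (1962). The maximum connectivity of a graph. *Proceedings of the National Academy of Sciences* **48** 1142–1146.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations* 85–103. Plenum, New York.

Lauritzen, S. and Zwiernik, P. (2022). Locally associated graphical models and mixed convex exponential families. *Annals of Statistics* **50** 3009–3038.

Lovász, L., Saks, M. and Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications* **114/115** 439–454.

Lovász, L., Saks, M. and Schrijver, A. (2000). A correction: orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications* **313** 101–105.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5** 935–980.

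Rothman, A. J. and Forzani, L. (2014). On the existence of the weighted bridge penalized Gaussian likelihood precision matrix estimator. *Electronic Journal of Statistics* **8** 2693–2700.

Tanigawa, S. (2017). Singularity degree of the positive semidefinite matrix completion problem. *SIAM Journal on Optimization* **27** 986–1009.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
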